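# Acceleration on Manifolds without Strong Convexity: Rates Governed by Metric Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Saparbayeva, Zhang and Dunson obtain an $O(N^{-2})$ rate for a retraction-based proximal scheme, provided that the objective is strongly convex enough to offset the distortion of the retraction. We remove this condition. For every convex objective and every finite distortion, a randomized method converges at a rate $N^{-p}$ with $p>1$. Neither the exponent nor the constant involves curvature, dimension or higher derivatives of the retraction. The exponent can be taken close to 2 when the distortion is small, and equal to 2 when the constant may depend on those derivatives. The strongly convex and weakly convex bounds improve accordingly. For convex domains in Hadamard manifolds that embed in Hilbert space with large distortion $\Gamma$, we show that the best possible exponent is $1+\Theta(\Gamma^{-2})$.

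## 1 Introduction

Fréchet means, covariance estimation and low-rank matrix completion all lead to optimization over a manifold. In practice one moves on the manifold with a retraction, which is cheaper than the exponential map. Acceleration is delicate in this setting because each change of tangent space distorts distances, and momentum accumulates the error.

Lin et al. (2020) describe the geometry by two bi-Lipschitz constants $K_1,K_2$ and a convexity constant $R_1$ for the squared retraction distance. Their main theorem concerns $N$ proximal steps with parameter $\kappa$ and has two parts. A non-convex objective reaches squared stationarity of order $\kappa/N$. If the objective is $\mu$-strongly convex with
$$\mu\ \ge\ \kappa\,(K_1^4K_2^4-R_1),\tag{1}$$
then its optimality gap is of order $\kappa/N^2$. Unless the geometry is undistorted, (1) excludes both merely convex and ill-conditioned objectives.

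We show that (1) is not needed for acceleration. For convex objectives we prove the following rates.

| Geometry | Rate | Constant depends on |
|---|---|---|
| any $K_1,K_2$ and $R_1\ge0$ | $N^{-p}$ for some $p=p(K_1K_2)>1$ | $K_1K_2$ |
| $K_1^4K_2^4-R_1\le\omega_p$ | $N^{-p}$ for a prescribed $p<2$ | $p$ |
| any smooth retraction | $N^{-2}$ | the retraction and the domain |

The first line is our main contribution. It needs only convex balls and one bi-Lipschitz embedding of the domain into Hilbert space. The algorithm uses the fact that a Lipschitz path in Hilbert space cannot bend at every scale, so that extrapolation at a randomly chosen scale usually succeeds. For the exponential map we prove a matching lower bound on the order of $p-1$.

Section 2 discusses earlier work. Section 3 gives the setting, the algorithm and the main theorem. Section 4 contains examples and the lower bound, and Section 5 lists limitations. The longer proofs are in the Appendix.

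## 2 Related work

Zhang and Sra (2018) and Ahn and Sra (2020) prove local and eventual acceleration for geodesically strongly convex functions. Global accelerated rates are due to Kim and Yang (2022), Martínez-Rubio and Pokutta (2023), Martínez-Rubio et al. (2023) and Zhou (2026), among others. Feng et al. (2025) treat composite objectives. These rates depend on bounds for the sectional curvature.

Criscitiello and Kim (2025) avoid curvature bounds by passing to the smaller class of horospherically convex functions. For the full geodesically convex class, the best curvature-free rate we know is the $O(1/N)$ rate of the proximal point method (Bačák, 2013). For convexity with respect to a general retraction, it is the $O(1/N)$ rate of Huang and Wei (2022). Díaz et al. (2026) allow general retractions in a bundle method for nonsmooth problems.

Hamilton and Moitra (2021) and Criscitiello and Boumal (2022, 2023) show that negative curvature obstructs acceleration. Criscitiello (2026) and Wu et al. (2026) give tight bounds for Lipschitz objectives in hyperbolic space. Our lower bound borrows from Criscitiello and Boumal the idea of hiding a minimizer by perturbing a squared distance.

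Several other ingredients are known.

- The accelerated proximal step goes back to Güler (1992). It underlies the Catalyst schemes of Paquette et al. (2018) and Lin et al. (2020).
- Martínez-Rubio and Pokutta (2023) restrict proximal steps to balls, and Ahn and Sra (2020) exploit the small distortion between nearby iterates.
- Decreasing regularization follows Allen-Zhu and Hazan (2016).
- Summing parallelogram defects over scales, and embedding trees scale by scale, come from Bourgain (1986) and Lee, Naor and Peres (2009).
- Prediction at a random scale appears in Drucker (2013) and Qiao and Valiant (2019).

To our knowledge, the last two ideas have not previously been used to accelerate convex optimization.

## 3 Accelerated algorithms under bounded distortion

### 3.1 Convexity and distortion with respect to a retraction

Let $\mathcal M$ be a finite-dimensional Riemannian manifold with a smooth retraction $\mathcal R$. Let $D\subset\mathcal M$ be compact, and let the inverse retraction be defined and smooth near $D\times D$. Write
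$$d_{\mathcal R}(x,u)=\|\mathcal R_x^{-1}u\|,\qquad \psi_y=d_{\mathcal R}^2(\cdot,y),\qquad [x,u]_s=\mathcal R_x(s\mathcal R_x^{-1}u),$$
and $B(y,\ell)=\{x\in D:d_{\mathcal R}(x,y)\le\ell\}$.

**Definition 1.** A set $Q\subset D$ is *convex* if $[x,u]_s\in Q$ and $\mathcal R_x^{-1}[x,u]_s=s\mathcal R_x^{-1}u$ for all $x,u\in Q$ and $s\in[0,1]$.

Throughout, $D$ is convex. The objective $f:D\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and finite at the starting point $\theta_0$. It has a minimizer $\theta^*$ and minimum $f^*$. We extend it by $+\infty$ and write $\partial f$ for its Fréchet subdifferential.

**Definition 2.** A function $F$ has *modulus* $\mu\in\mathbb R$ if, for $x,u\in D$ and $0<s<1$,
$$F([x,u]_s)\le(1-s)F(x)+sF(u)-\tfrac\mu2s(1-s)\,d_{\mathcal R}^2(x,u).$$
It is *convex* if this holds with $\mu=0$, *$\mu$-strongly convex* if $\mu>0$, and *$\rho$-weakly convex* if $\mu=-\rho$.

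This is the secant form of convexity, which Lin et al. also use in proving their $N^{-2}$ bound. Moduli add. If $x^*$ minimizes $F$ over a convex set $Q$, letting $s\to0$ gives
$$F(u)\ge F(x^*)+\tfrac\mu2d_{\mathcal R}^2(x^*,u),\qquad u\in Q.\tag{2}$$

The geometric hypotheses of Lin et al. are the following, for all $x,u,y\in D$, with $K_1,K_2\ge1$ and $0\le R_1\le1$.

- **(H1)** $K_1^{-1}d_{\mathcal R}(x,u)\le\|\mathcal R_y^{-1}x-\mathcal R_y^{-1}u\|\le K_2\,d_{\mathcal R}(x,u)$.
- **(H2)** $\psi_y$ has modulus $2R_1$.
- **(H3)** $\|\nabla\psi_y(x)\|\le K\,d_{\mathcal R}(x,y)$.

Our main algorithm needs less.

**Definition 3.** The domain has *distortion* $(\Lambda,\Gamma)$, where $\Lambda,\Gamma\ge1$, if all balls $B(y,\ell)$ with $y\in D$ are convex and there are a metric $d$ on $D$ and a map $\Phi$ into a Hilbert space such that
$$d\le d_{\mathcal R}\le\Lambda d,\qquad \Gamma^{-1}d(x,u)\le\|\Phi(x)-\Phi(u)\|\le d(x,u).$$

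**Proposition 1.** Under (H1) and (H2), the domain has distortion $(K_1K_2,1)$.

*Proof.* Balls are sublevel sets of the convex functions $\psi_y$. Take $\Phi=K_2^{-1}\mathcal R_{\theta_0}^{-1}$ and $d(x,u)=\|\Phi(x)-\Phi(u)\|$. ∎

### 3.2 The acceleration algorithm

Fix $\kappa>0$. Below, $F$ denotes $f$ plus a nonnegative combination of functions $\psi_z$, and $Q$ denotes an intersection of $D$ with finitely many balls.

**Definition 4.** A *step* for $F$ on $Q$ with center $y$ returns a point $x\in Q$, together with $F(x)$, such that
$$F(x)\le\min_{u\in Q}\big\{F(u)+\tfrac\kappa2d_{\mathcal R}^2(u,y)\big\}.\tag{3}$$
If $F$ has no finite value on $Q$, the step reports failure. The step is *exact* if $x$ attains the minimum on the right.

We count steps, which are our only access to $f$. For smooth $f$, one gradient evaluation suffices for a step (Section 4.1). Arbitrary choices are made by fixed rules.

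Given distortion $(\Lambda,\Gamma)$, set
$$\varepsilon_0=\frac1{600\Lambda^4},\quad s_0=4\ln\frac1{\varepsilon_0},\quad b=\frac{\varepsilon_0}{2s_0},\quad \nu=\frac b{4\Lambda\Gamma},\quad J=\Big\lceil\frac{4s_0}{\nu^2\varepsilon_0}\Big\rceil,\quad q=\frac{s_0}J,$$
$$\tau_0=2^J/b,\qquad\gamma=1/\log_2\tau_0,\qquad W(\tau)=18\Lambda^4\tau^{1-\gamma}.$$
Then $c\Lambda^{-15}\Gamma^{-2}\le\gamma\le\frac12$ for an absolute constant $c>0$.

The method consists of two routines that call each other, for a fixed convex $F$. The routine $\mathcal A_2(Q,y,\ell,t,\delta)$ seeks a point of $Q'=Q\cap B(y,\ell)$ with $F\le t+\delta$. The call is *feasible* if $\min_{Q'}F\le t$, and its *size* is $\tau=\kappa\ell^2/\delta$. Within this call, put
$$\eta_j=3\cdot2^{j-J}\delta,\qquad h_j=12\Lambda^2\,2^{j-J}\ell,\qquad 0\le j\le J.$$
The routine $\mathcal A_1(j,x,a)$ starts from $F(x)\le a$ and descends to the level $a-\eta_j$.

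> **Algorithm $\mathcal A_1(j,x,a)$: descent with random extrapolation**
>
> 1. If $j=0$, return $\mathcal A_2(Q',x,h_0,a-2\eta_0,\eta_0)$. This is a *basic call*.
> 2. Compute $x_1=\mathcal A_1(j-1,x,a)$ and $\xi=2\Phi(x_1)-\Phi(x)$.
> 3. With probability $q$, make a *trial*. If some $y'\in D$ satisfies $\|\Phi(y')-\xi\|\le\nu h_j$, run
> $$\mathcal A_2\big(Q',\,y',\,bh_j,\,a-(1+b)\eta_j,\,b\eta_j\big)$$
> for at most $2W(\tau')$ steps, where $\tau'$ is the size of this call. If it succeeds, return its output. This is a *jump*.
> 4. If there was no jump, return $x_2=\mathcal A_1(j-1,x_1,a-\eta_{j-1})$.

> **Algorithm $\mathcal A_2(Q,y,\ell,t,\delta)$: accelerated search**
>
> 1. If $\tau\le\tau_0$, take $\lceil8\Lambda^4\tau\rceil$ steps on $Q'$. Center the first at $y$ and each later one at the previous output.
> 2. If $\tau>\tau_0$, compute $x=\mathcal A_2(Q,y,\ell,t,4\delta)$ and then $\mathcal A_1(J,x,t+4\delta)$.
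> 3. Return the resulting point if its value is at most $t+\delta$. Otherwise, or if a step or call outside a trial has failed, report failure.

**Remark 1.** A jump replaces half of a descent by a much smaller search. A wrong prediction means that the path bends in Hilbert space. Trials are rare so that the errors introduced by jumps cannot make up for the length lost in these bends.

The following lemma shows that nearby levels are reached within a short distance.

**Lemma 1.** In a feasible call, let $x\in Q'$ satisfy $F(x)\le a$, where $a\ge t+\delta$. If $0\le\beta\eta_j\le\delta$, there is $x'\in Q'$ with $F(x')\le a-\beta\eta_j$ and $d(x,x')\le\beta h_j/(2\Lambda)$.

*Proof.* Choose $u\in Q'$ with $F(u)\le t$. Put $s=\beta\eta_j/\delta$ and $x'=[x,u]_s$. Then $F(x')\le a-s(a-t)\le a-s\delta$. Also $d(x,x')\le s\,d_{\mathcal R}(x,u)\le2\Lambda\ell s=\beta h_j/(2\Lambda)$. ∎

**Theorem 1.** Consider any one of the following settings.

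- **(I)** The domain has distortion $(\Lambda,\Gamma)$. Then $p=1/(1-\gamma)\ge1+c\Lambda^{-15}\Gamma^{-2}$, and $C$ is an absolute multiple of $\Lambda^4$.
- **(II)** The exponent $p\in(1,2)$ is arbitrary, and (H1), (H2) hold with $K_1^4K_2^4-R_1\le\omega_p$. Here $\omega_p>0$ and $C$ depend only on $p$.
- **(III)** No further geometric hypothesis is made. Then $p=2$ if steps are exact, and $p\in(1,2)$ is arbitrary otherwise. Here $C$ depends on $p$, $\mathcal R$ and $D$.

In each setting there are algorithms with the following guarantees, for every $\pi\in(0,\frac12]$.

**(a)** Let $f$ be convex, $\ell\ge d_{\mathcal R}(\theta^*,\theta_0)$ and $0<\varepsilon\le\kappa\ell^2$. With probability at least $1-\pi$, a point with $f-f^*\le\varepsilon$ is found in at most
$$C\,(\kappa\ell^2/\varepsilon)^{1/p}\log(2/\pi)$$
steps. Thus the error after $N$ steps is $O(\kappa\ell^2/N^p)$.

**(b)** Let $f$ be $\mu$-strongly convex, for any $0<\mu\le\kappa$. Let $\Delta\ge f(\theta_0)-f^*$, $0<\varepsilon<\Delta$ and $n=\lceil\log_2(\Delta/\varepsilon)\rceil$. The same conclusion holds with $C(\kappa/\mu)^{1/p}\,n\log(2n/\pi)$ steps.

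**(c)** Let $f$ be $\rho$-weakly convex with $0<\rho\le\kappa$. Assume exact steps, (H2) with $R_1>0$, and (H3). A point $\theta$ with $\operatorname{dist}(0,\partial f(\theta))\le\varepsilon$ is found in an expected number of steps at most
$$C'\Big(\frac\kappa\rho\Big)^{1/p}\log^2\Big(\frac{2\kappa}\rho\Big)\Big(1+\frac{\rho\,(f(\theta_0)-f^*)}{\varepsilon^2}\Big),$$
where $C'$ depends on the same quantities as $C$ and on $K,R_1$.

In (II) and (III) the algorithms are deterministic, and the factors involving $\pi$ can be omitted.

The proof, including the algorithms for (II) and (III), is in Section 6.1.

**Remark 2.** By Proposition 1, setting (I) covers all values of the constants in Lin et al. (2020). Part (a) removes condition (1). Part (b) gives geometric convergence for every $\mu>0$. Part (c) replaces $\kappa$ in their stationarity bound by $\kappa^{1/p}\rho^{1-1/p}$, up to logarithms of $\kappa/\rho$.

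## 4 Examples and a matching lower bound

### 4.1 Smooth objectives

Let $f$ be the restriction to $D$ of a differentiable function, with modulus $-\rho\le0$. Suppose that, for $y,u\in D$,
$$f(u)\le m_y(u):=f(y)+\langle\nabla f(y),\mathcal R_y^{-1}u\rangle+\tfrac L2d_{\mathcal R}^2(y,u).$$
Differentiating Definition 2 at $s=0$ gives $m_y(u)\le f(u)+\frac{L+\rho}2d_{\mathcal R}^2(y,u)$. Hence a minimizer of $m_y+(F-f)$ over $Q$ satisfies (3) with $\kappa=\Lambda^2(L+\rho)$. Each step then uses one gradient and two values of $f$.

### 4.2 Hadamard manifolds

Let $D$ be a compact geodesically convex subset of a Hadamard manifold, and let $\mathcal R=\exp$. Balls are convex and $d_{\mathcal R}$ is a metric, so we may take $\Lambda=1$. If $D$ embeds in Hilbert space with distortion $\Gamma$, Theorem 1 gives error
$$O\big(L\ell^2/N^{1+c/\Gamma^2}\big)$$
for smooth geodesically convex functions, with an absolute constant and no curvature bound. The dependence on $\Gamma$ has the right order.

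**Theorem 2.** There is an absolute constant $C$ with the following property. For every integer $T\ge2$ and infinitely many $N$, there are

- a compact convex set $D$ in the hyperbolic plane, with distortion $(1,C\sqrt T)$ for the exponential map;
- a point $\theta_0\in D$ and numbers $L,\ell>0$;
- a finite family of smooth functions with $0\preceq\operatorname{Hess}f\preceq L$ on $D$ and with minimizers in $B(\theta_0,\ell)$,

such that every randomized algorithm making $N$ value-and-gradient queries has expected error at least
$$\frac{L\ell^2}{C\,N^{1+1/(T-1)}\log N}$$
on some member of the family.

The proof is in Section 6.2. For large $\Gamma$, the best exponent valid uniformly over these domains is therefore $1+\Theta(\Gamma^{-2})$, even if the constant in front may depend arbitrarily on $\Gamma$.

## 5 Conclusion and discussion

Bounded distortion is enough for acceleration, and strong convexity is not needed to compensate for it. The results have three limitations.

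1. Our algorithms take the geometric constants and $\ell$, or $\mu$ and $\Delta$, or $\rho$, as inputs.
2. The subproblems carry ball constraints or extra quadratic terms, and computations that do not involve $f$ are not counted. The constant $c$ is very small, so setting (I) is a complexity result rather than a practical method.
3. The domains of Theorem 2 satisfy Definition 3, but not (H1) with bounded constants. The best exponent under (H1) and (H2) with large $K_1K_2$ remains open.

## 6 Appendix

### 6.1 Proof of Theorem 1

We prove the following statement in each setting.

> **(P)** Let $F$ be convex, $y\in D$ and $\tau=\kappa\ell^2/\delta\ge1$, and let $F$ be finite somewhere on $B(y,\ell)$. With probability at least $1-\pi$, at most $C\tau^{1/p}\log(2/\pi)$ steps give a point $x\in D$ with $F(x)\le\min_{B(y,\ell)}F+\delta$.

#### Statement (P) implies the theorem

Part (a) is (P) with $y=\theta_0$.

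For (b), suppose that $f(x)-f^*\le e$. By (2), $\theta^*\in B(x,\sqrt{2e/\mu})$. Applying (P) with $\delta=e/2$ halves the bound $e$, and here $\tau=4\kappa/\mu$. Repeat $n$ times, with failure probability $\pi/n$ each time.

For (c), note that in every setting there is a metric with $d\le d_{\mathcal R}\le\Lambda d$. In (III), compactness lets us take a multiple of the Riemannian distance. Define $\delta$ by $K(4\Lambda/R_1+1)\sqrt{\rho\delta}=\varepsilon$. At the current point $\theta$, the function $F=f+(\rho/R_1)\psi_\theta$ is $\rho$-strongly convex. Make the following attempt, with failure probability $\frac12$ in each subroutine.

1. Apply (P) on $B(\theta,2\Lambda\sqrt{\delta/\rho})$ with accuracy $\delta$. If the result lowers $f$ by at least $\delta$, move there.
2. Otherwise apply (b) to $F$ from $\theta$, with $\Delta=2\delta$ and accuracy $\delta\rho/\kappa$. Call the result $x$, and let $x^+$ be the exact step for $F$ on $D$ centered at $x$. Then
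$$v=-(\rho/R_1)\nabla\psi_\theta(x^+)-\tfrac\kappa2\nabla\psi_x(x^+)\in\partial f(x^+).$$
Stop if $\|v\|\le\varepsilon$.

Let $x^*$ minimize $F$, and put $g=F(\theta)-F(x^*)$.

Suppose $g\ge2\delta$. The point $[\theta,x^*]_{2\delta/g}$ has value at most $F(\theta)-2\delta$, and by (2) it lies in the ball of item 1. Since $f\le F$ and $f(\theta)=F(\theta)$, we move with probability at least $\frac12$.

Suppose $g<2\delta$, item 2 is reached, and (b) succeeds. Then $F(x^+)+\frac\kappa2\psi_x(x^+)\le F(x^*)+\delta\rho/\kappa$, so $\kappa\,d_{\mathcal R}(x^+,x)\le\sqrt{2\rho\delta}$. By (2), $d_{\mathcal R}(x^+,\theta)\le4\Lambda\sqrt{\delta/\rho}$. Now (H3) gives $\|v\|\le\varepsilon$.

Each attempt therefore moves or stops with probability at least $\frac12$. There are at most $(f(\theta_0)-f^*)/\delta$ moves, and an attempt costs $O((\kappa/\rho)^{1/p}\log^2(2\kappa/\rho))$ steps. This proves (c).

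#### Setting (I)

**Lemma 2.** A feasible call of $\mathcal A_2$ of size $\tau\ge1$, if not interrupted, always succeeds. It uses at most $W(\tau)$ steps in expectation.

*Proof.* **Small sizes.** Let $\tau\le\tau_0$, and choose $u\in Q'$ with $F(u)\le t$. Let $x_i$ be the output of step $i$, and put $e_i=F(x_i)-t$ and $A=2\Lambda^4\kappa\ell^2$. By (3), $e_1\le\kappa\ell^2/2$. Since $d_{\mathcal R}([x_i,u]_s,x_i)\le2\Lambda^2s\ell$, (3) also gives
$$e_{i+1}\le(1-s)e_i+As^2.$$
Taking $s=2/(i+2)$ yields $e_i\le4A/(i+2)$ by induction, so the call succeeds. It uses at most $9\Lambda^4\tau\le W(\tau)$ steps, because $\tau^\gamma\le\tau_0^\gamma=2$.

**Subcalls.** Let $\tau>\tau_0$. The first subcall has size $\tau/4$. A basic call has size $48\Lambda^42^{-J}\tau$, and a trial at level $j$ has size $48b\Lambda^42^{j-J}\tau$. All these sizes $\tau'$ lie in $[\tau/\tau_0,\tau/4]$. We may thus assume the lemma for them by induction, and
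$$W(\tau')\le2\,(\tau'/\tau)\,W(\tau).\tag{4}$$

Call an input $(j,x,a)$ *admissible* if $x\in Q'$, $F(x)\le a$ and $a-\eta_j\ge t+\delta$. Basic calls from admissible inputs are feasible, by Lemma 1 with $\beta=2$. By induction on $j$, an admissible input always produces a point $x'\in Q'$ with $F(x')\le a-\eta_j$. The first subcall is feasible and supplies an admissible input at level $J$. Hence the whole call succeeds.

**A potential inequality.** For a run of $\mathcal A_1(j,x,a)$ with admissible input and output $x'$, let
$$X=2^{-j}\cdot(\text{number of basic calls}),\qquad Z=\|\Phi(x')-\Phi(x)\|^2/h_j^2.$$
Calls made inside other calls of $\mathcal A_2$ are not counted, so $X\le1$. We claim that
$$\mathbb E[wX+\lambda Z]\le w(1-q/4)^j+\lambda(1+2/J)^j\quad\text{whenever }0\le qw\le2\nu^2\lambda.\tag{5}$$
For $j=0$, this holds because $X=1$ and $Z\le1$.

Let $j\ge1$. For the analysis, generate $x_2$ whether or not it is needed, using randomness independent of the trial. Let $X_1,Z_1$ and $X_2,Z_2$ belong to the two half-runs, and put
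$$m=\frac{\Phi(x_2)-\Phi(x)}{h_j},\qquad e=\frac{\xi-\Phi(x_2)}{h_j}.$$
The parallelogram identity gives
$$\|m\|^2+\|e\|^2=\tfrac12(Z_1+Z_2).\tag{6}$$
Write $\mathbb E'$ for expectation conditional on both half-runs. Let $q'\le q$ be the conditional probability of a jump.

Suppose $\|e\|\le\nu$. Then $x_2$ is a candidate for $y'$, so $y'$ exists, and $d(x_2,y')\le2\Gamma\nu h_j=bh_j/(2\Lambda)$. Lemma 1, applied to $x_2$ with level $a-\eta_j$ and $\beta=b$, shows that the trial is feasible. Markov's inequality then gives $q'\ge q/2$.

A jump saves the second half-run. Consequently, for every value of $e$,
$$\mathbb E'X\le\tfrac12X_1+\tfrac12\big(1-\tfrac q2\big)X_2+\tfrac q4\,\mathbf 1\{\|e\|>\nu\}.\tag{7}$$

Without a jump, $Z=\|m\|^2$. After a jump, $\|\Phi(x')-\xi\|\le2bh_j$, and so
$$Z\le(\|m\|+\|e\|+2b)^2\le(1+1/s_0)\|m\|^2+4s_0\|e\|^2+16s_0b^2.$$
Our parameters satisfy $q/s_0=1/J$, $4qs_0\le\frac12$ and $16qs_0b^2\le1/J$. With (6), this gives
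$$\mathbb E'Z\le\big(1+\tfrac1J\big)\tfrac12(Z_1+Z_2)-\tfrac12\|e\|^2+\tfrac1J.\tag{8}$$

Add $w$ times (7) to $\lambda$ times (8). Since $qw\le2\nu^2\lambda$, the term $-\lambda\|e\|^2/2$ absorbs the indicator. Apply (5) at level $j-1$ to the first half with weights $(w,\lambda(1+1/J))$. Apply it to the second half, conditionally on the first, with weights $(w(1-q/2),\lambda(1+1/J))$. Both pairs are allowed. We obtain
$$\mathbb E[wX+\lambda Z]\le w(1-q/4)^j+\lambda(1+1/J)(1+2/J)^{j-1}+\lambda/J,$$
which implies (5).

**The cost.** Take $j=J$, $w=1$ and $\lambda=q/(2\nu^2)$ in (5). Since $(1+2/J)^J\le8$,
$$\mathbb EX\le\exp(-s_0/4)+\frac{4s_0}{\nu^2J}\le2\varepsilon_0.$$
By (4), the first subcall costs at most $W(\tau)/2$ in expectation. The basic calls cost at most $192\Lambda^4\varepsilon_0W(\tau)$.

Level $j$ has at most $2^{J-j}$ runs, and each makes a trial with probability $q$. By (4) and the cap on each trial, the trials cost at most
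$$Jq\cdot192\,b\Lambda^4W(\tau)=96\Lambda^4\varepsilon_0W(\tau).$$
The total is at most $(\frac12+\frac{288}{600})W(\tau)<W(\tau)$. ∎

To deduce (P), take one step on $B(y,\ell)$ centered at $y$. Its output $x$ has gap at most $e=\kappa\ell^2$ over this ball. While $e>\delta$, perform the following round.

Run $\mathcal A_2(D,y,\ell,F(x)-e/2,e/4)$ independently $k$ times, capping each run at $2W(4\kappa\ell^2/e)$ steps. If a run succeeds, replace $x$ by its output. In either case replace $e$ by $3e/4$.

The new bound is valid after a success, and also when the call is infeasible. By Lemma 2, a feasible call fails in all $k$ runs with probability at most $2^{-k}$. In the $i$-th round from the end, take $k=i+\lceil\log_2(1/\pi)\rceil$. The total failure probability is then at most $\pi$. The caps form a geometric sequence, so the total cost is $O(W(\tau)\log(2/\pi))$. This proves (P).

#### Setting (II)

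Let $\omega=\omega_p>0$ be small, to be fixed below. In this part, $O(\cdot)$ hides absolute constants. We have $K_1,K_2\le1+\omega$ and $R_1\ge1-\omega$. Work on $Q=B(y,\ell)$, identify it with its image under $\mathcal R_y^{-1}$, and write $|\cdot|$ for the norm there.

**Two geometric estimates.** By (H1), $d_{\mathcal R}(x,u)=(1+O(\omega))|x-u|$. For $x_s=[x,u]_s$, the distances $|x_s-x|$ and $|x_s-u|$ equal $s|x-u|$ and $(1-s)|x-u|$ up to factors $1+O(\omega)$. Hence
$$\begin{aligned}|x_s-(1-s)x-su|^2&=(1-s)|x_s-x|^2+s|x_s-u|^2-s(1-s)|x-u|^2\\&=O(\omega)|x-u|^2.\end{aligned}\tag{9}$$

Let $\bar z$ be a nearest point of $Q$ to a vector $z$, and let $u\in Q$. Then $|\bar z-u|\le2|z-u|$. Comparing $\bar z$ with $[\bar z,u]_s$ and using (9),
$$|z-\bar z|^2\le(1-s)|z-\bar z|^2+s|z-u|^2-s(1-s)|\bar z-u|^2+O(\sqrt\omega)|z-u|^2.$$
Taking $s=\omega^{1/4}$ gives
$$|\bar z-u|^2\le(1+O(\omega^{1/4}))|z-u|^2.\tag{10}$$

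**Halving the gap.** Suppose $F$ is $\mu$-strongly convex, with minimizer $x^*$ and minimum $F^*$ on $Q$. Given $x_0\in Q$ and $e\ge F(x_0)-F^*$, we seek a point with gap at most $e/2$. Let $H(\mu)$ bound the number of steps needed for all such problems. If $\mu\ge2\kappa$, one step centered at $x_0$ suffices, by (2) and (3).

Otherwise put $M=\lfloor\omega^{-1/7}\rfloor$, $\sigma=M^2\mu$, $\varrho=2\sqrt{e/\mu}$ and $z_0=x_0$. For $k=1,\dots,6M$, set $\alpha_k=2/(k+1)$ and do the following.

1. Let $y_k=[x_{k-1},z_{k-1}]_{\alpha_k}$.
2. Let $x_k$ minimize $F_k=F+\frac\sigma2\psi_{y_k}$ on $Q$ to accuracy $\omega\sigma\varrho^2$.
3. Let $z_k'=x_{k-1}+(x_k-x_{k-1})/\alpha_k$, and let $z_k$ be a nearest point of $Q$ to $z_k'$.

The function $F_k$ has modulus $\mu+R_1\sigma\ge\sigma$. Define $V_0=\sigma\varrho^2/2$ and
$$V_k=\alpha_k^{-2}(F(x_k)-F^*)+\tfrac\sigma2|z_k'-x^*|^2.$$
We show by induction that $V_k\le\sigma\varrho^2$ and that $x_k,z_k$ are within $2\varrho$ of $x^*$. By (2), $|x_0-x^*|\le\varrho$.

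Assume these bounds before step $k$, and put $\bar y=(1-\alpha_k)x_{k-1}+\alpha_kz_{k-1}$. By (9), $|y_k-\bar y|=O(\sqrt\omega\varrho)$. The exact minimizer $\hat x$ of $F_k$ satisfies $\psi_{y_k}(\hat x)\le\psi_{y_k}(x^*)=O(\varrho^2)$. By (2), $|x_k-\hat x|=O(\sqrt\omega\varrho)$. Applying (2) to $F_k$ therefore gives, for $u\in\{x_{k-1},x^*\}$,
$$F(x_k)\le F(u)+\tfrac\sigma2\big(|u-\bar y|^2-|u-x_k|^2\big)+O(\sqrt\omega\,\sigma\varrho^2).$$
The expression in parentheses is affine in $u$. Averaging with weights $1-\alpha_k$ and $\alpha_k$ turns it into $\alpha_k^2(|z_{k-1}-x^*|^2-|z_k'-x^*|^2)$. Now use (10), $\alpha_1=1$ and $(1-\alpha_k)\alpha_k^{-2}\le\alpha_{k-1}^{-2}$ to obtain
$$V_k\le(1+O(\omega^{1/4}))V_{k-1}+O(k^2\sqrt\omega\,\sigma\varrho^2).$$
Both $M\omega^{1/4}$ and $M^3\sqrt\omega$ tend to zero with $\omega$. For small $\omega$ we thus have $V_k\le\sigma\varrho^2$, and so $|z_k'-x^*|\le\sqrt2\varrho$. The bound on $z_k$ follows from (10). The bound on $x_k$ follows from $x_k=(1-\alpha_k)x_{k-1}+\alpha_kz_k'$. This closes the induction, and
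$$F(x_{6M})-F^*\le\frac{4\sigma\varrho^2}{36M^2}<\frac e2.$$

**The recursion.** The point $x_0$ has gap $O(\sigma\varrho^2)$ for $F_k$. Thus $O(\log M)$ halvings at modulus $\sigma$ produce $x_k$, and
$$H(\mu)\le O(M\log M)\,H(M^2\mu).$$
Fix $p'\in(p,2)$. Choose $\omega$ so small that the factor $O(M\log M)$ is at most $M^{2/p'}$. Then $H(\mu)\le(2M^2\kappa/\mu)^{1/p'}$ for $\mu\le2\kappa$.

Finally, for convex $F$, consider $F+\frac\delta{2\ell^2}\psi_y$. This function has modulus $\delta/(2\ell^2)$ and differs from $F$ by at most $\delta/2$ on $Q$. One step centered at $y$ leaves a gap of at most $\kappa\ell^2/2$, and $\lceil\log_2\tau\rceil$ halvings reduce it to $\delta/2$. Since $p'>p$, this proves (P).

#### Setting (III)

Here $O(\cdot)$ may depend on $\mathcal R$ and $D$, and diameters are Riemannian. For points of $\mathcal M$ in a small fixed neighborhood of any point of $D$,
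$$\|\mathcal R_{x'}^{-1}u-\mathcal R_{x'}^{-1}u'\|\le\big(1+O(\operatorname{diam}\{x,x'\})\big)\|\mathcal R_x^{-1}u-\mathcal R_x^{-1}u'\|,\tag{11}$$
$$\frac{d^2}{ds^2}\psi_z([x,u]_s)\ge2\big(1-O(\operatorname{diam}\{x,u,z\})\big)d_{\mathcal R}^2(x,u).\tag{12}$$
Indeed, $\mathcal R_{x'}^{-1}\circ\mathcal R_x$ is smooth in all variables and is the identity when $x'=x$. The function $v\mapsto\psi_z(\mathcal R_xv)$ is smooth and has Hessian $2I$ at $v=0$, $z=x$. Compactness makes both estimates uniform.

**Small balls.** Let $\ell\le r$, where $r>0$ is small. By (11) and (12), $Q=B(y,\ell)$ is convex and satisfies (H1), (H2) with $K_1^4K_2^4-R_1=O(r)$. For $p<2$, setting (II) therefore gives (P) on $Q$.

Now suppose that steps are exact. For $0<\mu\le\kappa$, the function $G=F+\mu\psi_y$ has modulus $\mu$ on $Q$. Let $x^*$ be its minimizer and $G^*$ its minimum there, and put $\alpha=\frac12\sqrt{\mu/\kappa}$. For $x\in Q$ and a nearby $z\in\mathcal M$, define
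$$v^*=\mathcal R_x^{-1}x^*,\qquad v=\mathcal R_x^{-1}z,\qquad V(x,z)=G(x)-G^*+\tfrac\mu8\|v^*-v\|^2.$$
Suppose $V(x,z)\le4\mu\ell^2$, so that $\|v^*\|,\|v\|=O(r)$. Let $x^+$ be the exact step for $G$ on $Q$ centered at $\vartheta=\mathcal R_x(\alpha(1-\alpha)v)$. This center may lie slightly outside $D$. Set $v^+=\alpha^{-1}\mathcal R_x^{-1}x^+$.

Put $u=[x,x^*]_\alpha$. Optimality of $x^+$, together with (11) and (12), gives
$$G(x^+)+(1-\epsilon)\tfrac\mu8\|v^*-v^+\|^2\le G(u)+(1+\epsilon)\tfrac\mu8\|v^*-(1-\alpha)v\|^2,$$
where $\epsilon=O(\operatorname{diam}\{x,x^+,u,\vartheta\})=O(r)$. We also have
$$G(u)-G^*\le(1-\alpha)(G(x)-G^*)-\tfrac\mu4\alpha\|v^*\|^2,$$
$$\|v^*-(1-\alpha)v\|^2\le(1-\alpha)\|v^*-v\|^2+\alpha\|v^*\|^2.$$
For $\epsilon\le\frac12$, these combine to give
$$G(x^+)-G^*+(1-\epsilon)\tfrac\mu8\|v^*-v^+\|^2\le(1+\epsilon)(1-\alpha)V(x,z).\tag{13}$$

Inequality (13) first shows that $\|v^+\|=O(r)$. Hence $x^+$, $u$ and $\vartheta$ are all within $O(\alpha r)$ of $x$, so in fact $\epsilon=O(\alpha r)$. Put $z^+=\mathcal R_xv^+$. By (11) and (13), for small $r$,
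$$V(x^+,z^+)\le(1+O(\alpha r))(1-\alpha)V(x,z)\le(1-\alpha/2)V(x,z).\tag{14}$$

Start with $\mu=\kappa$. One step centered at $y$ gives gap at most $\mu\ell^2$ for $G$. Now halve $\mu$ repeatedly. After each halving the gap is at most $3\mu\ell^2$, so $V(x,x)\le4\mu\ell^2$. By (14), $O(\sqrt{\kappa/\mu})$ steps restore the bound $\mu\ell^2$. Stop once $2\mu\ell^2\le\delta$. The gap for $F$ is then at most $\delta$, and the total number of steps is $O(\sqrt\tau)$.

**Large balls.** Let $\ell>r$, and let $u$ minimize $F$ on $B(y,\ell)$. By compactness there is $s\in(0,1)$ such that $[x,u']_s\in B(x,r)$ for all $x,u'\in D$. One step on $D$ centered at $y$ gives $x_1$ with $F(x_1)-F(u)\le e_1:=\kappa\ell^2$.

Let $x_{i+1}$ minimize $F$ on $B(x_i,r)$ to accuracy $se_i/2$. Comparison with $[x_i,u]_s$ gives
$$F(x_{i+1})-F(u)\le e_{i+1}:=(1-s/2)e_i.$$
By the result for small balls, or by a single step if $se_i/2>\kappa r^2$, round $i$ costs $O((\kappa\ell^2/e_i)^{1/p})$ steps. Summing over $e_i>\delta$ proves (P), and with it Theorem 1. ∎

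### 6.2 Proof of Theorem 2

All implicit constants are absolute. Let $n=kT$ with $k$ large. Call the binary positions $0,T,\dots,(k-1)T$ *special*. Let $\mathcal B$ be the set of integers in $[0,2^n)$ whose special digits vanish. It has $m=2^{n-k}$ elements. All are even, and exactly half are below $2^{n-1}$.

**A tree of small distortion.** Let $\mathcal X$ be the metric tree of depth $2^n$ that branches in two at each depth in $\mathcal B$.

Call a dyadic interval $I=[a,a+2^i)\subset[0,2^n)$ *live* if $i\ge1$ and $a\in\mathcal B$. Any other dyadic interval has no point of $\mathcal B$ in its interior. For live $I$, let $i'$ be the largest special position below $i$, and let $G_I$ be the half of $I$ on which digit $i'$ equals 1. If $s\in G_I$, then $i'$ is the highest special position at which $s$ has digit 1. Since $i'<i\le i'+T$, each $s$ lies in at most $T$ sets $G_I$.

Form a family of subsets of $\mathcal X$ as follows. Include every edge. Also, for each live $I=[a,a+2^i)$ and each edge starting at depth $a$, include the set of points on or below that edge whose depth lies in $G_I$. For each set $E$ in the family, let $\Psi_E(x)$ be the length of the part of the path from the root to $x$ that lies in $E$. Almost every point belongs to at most $T+1$ sets, so $\Psi=(\Psi_E)_E$ is $\sqrt{T+1}$-Lipschitz.

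Let $x,x'$ be at distance $\lambda$, with deepest common ancestor $x_0$. We may assume that the path from $x_0$ to $x$ has length at least $\lambda/2$. Its range of depths contains a dyadic interval $I$ with $|I|\ge\lambda/8$. If $I$ is not live, an edge coordinate separates $x$ and $x'$ by at least $|I|$. If $I$ is live, a coordinate belonging to $I$ separates them by $|I|/2$. Hence $\|\Psi(x)-\Psi(x')\|\ge\lambda/16$.

Now scale $\mathcal X$ and $\Psi$ by $n$. The depth becomes $S=n2^n$. The branching depths $0=s_1<\dots<s_m$ are at least $2n$ apart, and $s_{m/2}<S/2$.

**The domain.** Use the upper half-plane, with hyperbolic distance $d$ and imaginary unit $\mathrm i$. For a binary word $v$ of length at most $m$, put $\xi_v=\sum_jv_je^{-s_j}$. For $w\in\{0,1\}^m$, consider the geodesic segment
$$c_w(s)=\xi_w+\mathrm ie^{-s},\qquad0\le s\le S.$$
Let $D$ be the closed convex hull of these segments. Put $\theta_0=\mathrm i$, $z_w=c_w(S)$ and $\ell=2S$.

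If $w,w'$ first differ at position $j$, then $|\xi_w-\xi_{w'}|\in[\frac12e^{-s_j},2e^{-s_j}]$. The formula
$$\cosh d(x+\mathrm iy,\,x'+\mathrm iy')=\frac{(x-x')^2+y^2+y'^2}{2yy'}\tag{15}$$
then gives $d(c_w(s),c_{w'}(s'))=s+s'-2\min\{s,s',s_j\}+O(1)$. Up to $O(1)$, this is the distance in $\mathcal X$.

By Carathéodory's theorem in the Klein model, $D$ is a union of geodesic triangles with vertices on the segments. Hyperbolic triangles are uniformly thin, and all segments start within $O(1)$ of $\theta_0$. Thus $D$ lies within $O(1)$ of the segments. It follows that there is a Borel map $\Pi$ from the 1-neighborhood of $D$ to $\mathcal X$ that changes distances by $O(1)$.

Let $\bar\Psi(z)$ be the average of $\Psi\circ\Pi$ over the hyperbolic unit disc about $z$. It differs from $\Psi(\Pi z)$ by $O(\sqrt T)$. The unit discs about $z$ and $z'$ have a symmetric difference of area $O(d(z,z'))$. Hence $\bar\Psi$ is $O(\sqrt T)$-Lipschitz on $D$, and
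$$\|\bar\Psi(z)-\bar\Psi(z')\|\ge d(z,z')/16-O(\sqrt T).$$

For short distances, use $\Theta(z)=(1-d(z,\cdot))_+$, an element of $L^2$ of the hyperbolic plane. The norm $\|\Theta(z)-\Theta(z')\|$ is a continuous function of $d(z,z')$ alone. This function is positive away from 0, has a finite positive derivative at 0, and is constant beyond 2. It is therefore comparable to $\min\{d(z,z'),1\}$.

The map $(\bar\Psi,\sqrt T\,\Theta)$ is thus $O(\sqrt T)$-Lipschitz and shrinks distances by at most an absolute factor. After rescaling, it shows that $D$ has distortion $(1,O(\sqrt T))$.

**The functions.** Put $r_j=e^{n-s_j}$. For a word $v$ of length $j-1<m$, let $U_v=\{z:|z-\xi_v|\le2r_j\}$, where $|\cdot|$ is the Euclidean norm. For $j<m$, the sets belonging to the two extensions of $v$ are disjoint and lie inside $\{|z-\xi_v|<r_j\}$.

Fix a smooth function $\chi$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Write $w|j$ for the prefix of $w$ of length $j$, and define
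$$g_j=\tfrac12d^2(\cdot,\ \xi_{w|j}+\mathrm ie^{-S}),\qquad\chi_j(z)=\chi\big(|z-\xi_{w|j-1}|/r_j\big),$$
$$f_w=g_0+\sum_{j=1}^m\chi_j\,(g_j-g_{j-1}).$$
By the nesting, $f_w$ locally equals a single $g_j$, except on the annuli $r_j\le|z-\xi_{w|j-1}|\le2r_j$. Near such an annulus it equals $g_{j-1}+\chi_j(g_j-g_{j-1})$. Near $z_w$ it equals $g_m$.

We bound the perturbation on an annulus. Write $z=x+\mathrm iy$. The orthonormal frame $y\partial_x,y\partial_y$ has bounded covariant derivatives, and $y\le|z-\xi|$ for real $\xi$. Hence $\chi_j$ is bounded in the hyperbolic $C^2$ norm. By (15), $\frac12d^2(z,\xi+\mathrm ie^{-S})=\varphi(u)$, where
$$\varphi(u)=\tfrac12\operatorname{arccosh}^2(e^u),\qquad u=\log(|z-\xi|^2+e^{-2S})-\log(2ye^{-S}).$$
On $[0,\infty)$ we have $|\varphi'(u)|=O(1+u)$ and $|\varphi''|+|\varphi'''|=O(1)$. For $z\in D$ and $\xi\in[0,2]$ we have $u=O(S)$. The first two frame derivatives of $u$ are $O(1)$. The function $\partial_\xi u$ and its first two frame derivatives are $O(1/|z-\xi|)$.

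Integrate in $\xi$ from $\xi_{w|j-1}$ to $\xi_{w|j}$. This interval has length at most $e^{-s_j}$, and $|z-\xi|\ge r_j/2$ along it. So on the part of the annulus in $D$, the function $g_j-g_{j-1}$ has $C^2$ norm $O(Se^{-n})$, which tends to zero as $k\to\infty$.

The Hessian of $\frac12d^2(\cdot,z')$ lies between $1$ and $1+d(\cdot,z')$. Consequently, for large $k$,
$$\tfrac12\preceq\operatorname{Hess}f_w\preceq L:=4S\quad\text{on }D.$$
The minimizer of $f_w$ on $D$ is $z_w\in B(\theta_0,\ell)$, and its minimum is 0.

**The information in a query.** For $z\in U_\emptyset$, let $v(z)$ be the longest word with $z\in U_{v(z)}$. Let $I$ be one plus the length of the common prefix of $v(z)$ and $w$. For $z\notin U_\emptyset$, put $I=0$. All $\chi_j$ with $j>I$ vanish near $z$, so $w|I$ determines the answer to the query. We may therefore give the algorithm $w|I$ itself.

Choose $w$ uniformly at random. Given the past, the unrevealed bits are independent and uniform. A query stops revealing bits no later than the first disagreement with $v(z)$. It thus reveals at most two new bits in expectation. Counting the output $\hat z\in D$ as one more query, the expected number of revealed bits is at most $2(N+1)$.

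If $d(\hat z,z_w)\le S/4$, then $|\hat z-z_w|\le e^{-3S/4}$. Since $s_{m/2}<S/2$, this puts $\hat z$ in $U_{w|(m/2-1)}$, so at least $m/2$ bits are revealed. For $N=m/8-1$, Markov's inequality bounds the probability of this event by $\frac12$. Outside it, strong convexity gives $f_w(\hat z)\ge\frac14(S/4)^2$. Hence
$$\mathbb Ef_w(\hat z)\ge\frac{S^2}{128}=\frac{L\ell^2}{2048\,S}.$$
Finally, $S=n\,m^{T/(T-1)}=O(N^{1+1/(T-1)}\log N)$. Some $w$ has expected error at least the average, which proves the theorem. ∎
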